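\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\En}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\ps}{\mathrm{ps}}
\newcommand{\EDD}{\mathrm{EDD}}
\newcommand{\T}{^{\intercal}}

\title{Pairwise-Comparison Sketches for Change-Point Detection:\\ A Cubic Law and the Largest Gain from Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A network of $N$ sensors is monitored for an unknown Gaussian mean shift, and only $M$ differences between neighboring sensors can be read at each time. We characterize the minimax expected detection delay (EDD) of these sketches on every connected network. As the average run length (ARL) $\gamma$ grows, the best delay with adaptively chosen comparisons is asymptotic to $24N\tilde\sigma^2\log\gamma/[\rho^2M(M+1)(M+2)]$. Here $\rho$ is the size of the shift, and $\tilde\sigma$ is within $4M$ of the largest standard deviation $\sigma$ of a $1$-Lipschitz function on the network. The delay therefore falls as $M^{-3}$, and the signal fraction $M/N$ kept by a Gaussian sketch is attainable up to a constant exactly when $M\gtrsim\sigma$. We also find the order of the best delay for comparisons scheduled in advance. The largest gain from adaptation over all networks has order $\log(N/M)/\log\log(N/M)$. This rests on a sharp bound for mapping finite Euclidean sets to the line. For planar networks we obtain matching bounds at finite ARL.
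\end{abstract}

\section{Introduction}

Large sensor networks produce more data than a monitoring center can collect, so changes often have to be detected from a few linear combinations of the readings. Cao, Thompson, Wang and Xie \cite{CTWX} developed generalized likelihood ratio (GLR) procedures for such \emph{sketches}. In their analysis the delay is governed by the fraction $\Gamma$ of the signal energy that survives the projection. With $M$ sketches of an $N$-dimensional vector, they showed that $\Gamma$ is about $M/N$ for a Gaussian matrix. For nonnegative shifts they obtained a similar bound with expander graphs.

The same paper proposes two restrictions that arise in practice: sketches made of \emph{pairwise comparisons}, and sketches that respect the \emph{topology of a network}. It does not bound $\Gamma$ for either. We impose both, so that each sketch is the difference between the readings at the ends of an edge. We ask how small the delay can be made by any choice of comparisons and any stopping rule.

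Our contributions are the following. First, we prove a cubic law on every connected network (Theorem~\ref{thm:ad}). Using $M$ comparisons in place of one divides the first-order delay by at most $\binom{M+2}{3}$. Adaptive designs attain this factor asymptotically when $M=o(\sigma)$, where $\sigma^2$ is the spread constant of the network. Uniform random selection, which \cite{CTWX} uses for its time-varying schemes, can be slower by a factor of order $M^2$. Second, we characterize the best delay of designs scheduled in advance (Theorem~\ref{thm:ps}), and find the exact order of the largest gain from adaptation (Theorem~\ref{thm:gain}). Third, we give bounds at finite ARL (Theorem~\ref{thm:finite}), which match on planar networks. To our knowledge, these are the first such characterizations for general networks and $M>1$.

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $\asymp$ and $\gtrsim$ hide such constants. Logarithms are natural. We write $\ell_2$ for a Euclidean space of arbitrary finite dimension, and $\chi_k^2(\lambda)$ for the chi-square law with noncentrality $\lambda$. For a map $f$ on the vertex set $V$, $\bar f_S$ is its mean over $S\subseteq V$, $\Var f=N^{-1}\sum_v\|f(v)-\bar f_V\|^2$, and $\sd f=\sqrt{\Var f}$.

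Section~\ref{sec:form} states the problem and Section~\ref{sec:proc} describes the procedures. Sections~\ref{sec:perf} and~\ref{sec:rel} contain the results, Section~\ref{sec:ex} evaluates them on examples, and Section~\ref{sec:sum} lists what remains open. The proofs are in the appendix.

\subsection{Related work}

Atia \cite{Atia} studied compressive change detection with a known post-change mean, and Arias-Castro \cite{AC} studied offline detection from adaptive linear measurements. Change detection with controlled sensing is treated in \cite{GSL,VFM}, and for functional data in \cite{FAST}. For finitely many alternatives, \cite{VFM} shows that the first-order delay is $\log\gamma$ divided by the divergence of the best action. Our Lemma~\ref{lem:red} is a routine variant, based on the methods of Chernoff \cite{Chernoff} and Lai \cite{Lai}. Our main work is to evaluate the worst case of that divergence.

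For $M=1$ the resulting quantities are known in graph theory. The adaptive problem leads to the spread constant of Alon, Boppana and Spencer \cite{ABS}. The scheduled problem leads to Fiedler's absolute algebraic connectivity \cite{Fiedler} and its dual, maximum variance unfolding \cite{SBXD,GHW}. For general $M$, the scheduled problem is that of optimizing the contraction rate of block gossip. Loizou and Richt\'arik \cite{LR} found a superlinear speedup in the block size. B\'en\'ezit et al.\ \cite{BDTV} showed that averaging along long routes is order optimal on grids and random geometric graphs. Our bound (\ref{eq:Gps}) gives the order of the optimal rate for every graph and block size.

The gain from adaptation is related to mapping $n$ Euclidean points to the line by a contraction that keeps much of their variance. Random projection loses a factor $O(\log n)$; see \cite{MR,Naor} for this circle of questions. We know of no earlier bound of smaller order in terms of $n$ alone. Lemma~\ref{lem:line} gives $O(\log n/\log\log n)$, which is optimal. Its proof borrows the use of Gaussian concentration from Arora, Rao and Vazirani \cite{ARV}. It also uses local volume growth, as in \cite{CNR}, and averaging over $\log\log n$ scales, as in \cite{LN}.

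\section{Formulation}\label{sec:form}

Let $G=(V,E)$ be a connected graph with $N\ge2$ vertices and graph distance $d$, and let $1\le M\le N-1$. As in \cite{CTWX}, the readings $x_t\in\R^N$ are independent, with
\[
x_t\sim\mathcal N(0,I_N)\quad(t\le\kappa),\qquad x_t\sim\mathcal N(\mu,I_N)\quad(t>\kappa).
\]
Both $\kappa$ and $\mu$ are unknown. At time $t$ we select $F_t\subseteq E$ with $|F_t|\le M$ and observe $[x_t]_u-[x_t]_v$ for $uv\in F_t$. A shift common to all sensors is invisible, so we take
\[
\mu\in\Theta=\{\mu:\ \mathbf 1\T\mu=0,\ \|\mu\|\ge\rho\},\qquad \rho>0 .
\]
Randomization is supplied by independent variables $U_1,U_2,\dots$, independent of the readings. An alarm time $T\ge1$ is a stopping time for the sketches and these variables.

\smallskip\noindent\emph{Adaptive design.} The set $F_t$ may depend on $U_1,\dots,U_t$ and on all earlier sketches.

\smallskip\noindent\emph{Prescheduled design.} The set $F_t$ depends only on $U_1,\dots,U_t$. This corresponds to the fixed and time-varying projections of \cite{CTWX}.

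\smallskip
Below, $F$ always denotes a set of at most $M$ edges. Observing the comparisons in $F$ is equivalent to observing $P_Fx_t$, where the orthogonal projector $P_F$ subtracts the mean on each component of $(V,F)$. For $f:V\to\ell_2$ put
\[
\En_S(f)=\sum_{v\in S}\|f(v)-\bar f_S\|^2=\frac1{|S|}\sum_{\{u,v\}\subseteq S}\|f(u)-f(v)\|^2,
\]
and let $\En_F(f)$ be the sum of $\En_S(f)$ over those components. Then $\|P_F\mu\|^2=\En_F(\mu)$. The best worst-case versions of the fraction $\Gamma$ are
\begin{equation}\label{eq:Gdef}
\Gamma_\ad=\min_\mu\max_F\|P_F\mu\|^2,\qquad
\Gamma_\ps=\max_\pi\min_\mu\E_{F\sim\pi}\|P_F\mu\|^2,
\end{equation}
where $\mu$ ranges over unit vectors with zero sum and $\pi$ over distributions of $F$.

Two geometric parameters will describe them:
\begin{align*}
\sigma^2&=\max\{\Var f:\ f:V\to\R,\ |f(u)-f(v)|\le d(u,v)\text{ for all }u,v\},\\
\Lambda_M&=\max\{\Var f:\ f:V\to\ell_2,\ \|f(u)-f(v)\|\le1\text{ whenever }d(u,v)\le M\}.
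\end{align*}
A regular simplex and the triangle inequality give, respectively,
\begin{equation}\label{eq:Lam}
\frac14\le\Lambda_M\le\frac1{2N^2}\sum_{u,v}\Big(1+\frac{d(u,v)}M\Big)^2 .
\end{equation}
For a target ARL $\gamma$ we write $L=\log\gamma$ and $L'=\log(2\gamma)$. We also write $m=M+1$ and $R=16N/M$.

\section{Sketching procedures}\label{sec:proc}

\subsection{Patches}

A \emph{patch} is a connected set of exactly $m$ vertices. Every smaller connected set extends to a patch. The $M$ comparisons along a spanning tree of a patch reveal $a\T x_t$ for every zero-sum vector $a$ supported on it. A \emph{contrast} is the unit vector in the direction $\mathbf 1_A/|A|-\mathbf 1_S/m$, where $S$ is a patch, $A\subsetneq S$ and $|A|\ge m/2$.

Walk around a spanning tree of $G$, which takes $2N-2$ steps. Cut the walk into runs of $m$ vertices, the last possibly shorter, and extend each run to a patch. This gives a cover $\mathcal C$ of $V$ by at most $3N/m$ patches. Assign to each $v$ a patch $S_v\in\mathcal C$ containing it, and define $\tilde f(v)=\bar f_{S_v}$. Then
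\begin{equation}\label{eq:cover}
\sum_v\|f(v)-\tilde f(v)\|^2\le\sum_{S\in\mathcal C}\En_S(f).
\end{equation}

\subsection{Procedure for large ARL}\label{sec:large}

Fix integers $j$ and $k$, and divide time into rounds. A round begins by comparing each edge of a spanning tree $j$ times, one edge per step. The averaged differences determine a zero-sum estimate of $\mu$. Let $\hat u$ be its direction.

The round continues for $j^2$ further steps. The adaptive version uses a set $F$ maximizing $\|P_F\hat u\|$. The prescheduled version uses each $F$ for $\lfloor j^2\pi(F)\rfloor$ steps, with $\pi$ optimal in (\ref{eq:Gdef}), and is otherwise idle. Summing over these $j^2$ steps, the round reports
\[
Z=\frac{\sum_t\hat u\T P_{F_t}x_t}{(\sum_t\|P_{F_t}\hat u\|^2)^{1/2}} .
\]
An alarm is raised when the last $k$ reports sum to more than $\sqrt{2kL'}$.

\subsection{Procedure for finite ARL}\label{sec:ladder}

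At moderate ARL there is no time to estimate $\mu$, so we search for an informative patch. A \emph{probe} is a $k\times N$ matrix $Q$ whose rows are orthonormal, have zero sum and are supported on one patch. Given a distribution of probes and $\beta\in(0,1]$, set
\[
t_i=2^i\lceil\sqrt k/\rho^2\rceil,\qquad B=\frac{64(\sqrt{kL'}+L')}{\beta\rho^2},\qquad I=\min\{i\ge0:t_i\ge B\}.
\]
An \emph{attempt} draws $Q$ and runs through stages $i=0,\dots,I$. Stage $i$ takes $t_i$ new samples and computes $Z_i=\|\sum_tQx_t\|^2/t_i$, which is twice the log-GLR of \cite{CTWX}. For $i<I$, the attempt continues only if $Z_i$ exceeds the median of $\chi^2_k$, in the manner of sequential thresholding \cite{MN}. An alarm is raised if $Z_I>k+2\sqrt{kL'}+2L'$. An attempt that ends without an alarm is followed by a new one.

We run two such searches at alternate times. The first picks a patch uniformly from $\mathcal C$ and uses all its zero-sum directions, with $k=M$ and $\beta=m/(12N)$. The second has $k=1$ and $\beta=m/(256N\Lambda_M)$. It draws a contrast $a$ from a distribution satisfying
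\begin{equation}\label{eq:w}
\E(a\T\mu)^2\ge\frac m{64\Lambda_M}\Var\tilde\mu\qquad\text{for all }\mu\in\R^N .
\end{equation}
Lemma~\ref{lem:patch} in the appendix shows that one exists.

\section{Performance analysis}\label{sec:perf}

\subsection{Performance metrics}

Let $\PP^\kappa_\mu$ be the law under a change to $\mu$ after time $\kappa$, and $\PP^\infty$ the law under no change. The worst-case delay of a procedure is
\[
D=\sup_{\mu\in\Theta}\ \sup_{\kappa\ge0}\ \E^\kappa_\mu\{T-\kappa\mid T>\kappa\}.
\]
Let $\EDD_\ad$ and $\EDD_\ps$ be the infima of $D$ over adaptive and prescheduled procedures with $\E^\infty\{T\}\ge\gamma$.

\begin{lemma}\label{lem:red}
As $\gamma\to\infty$ with $G$, $M$ and $\rho$ fixed,
\[
\EDD_\ad=\frac{(2+o(1))L}{\rho^2\Gamma_\ad},\qquad
\frac{(\frac12-o(1))L}{\rho^2\Gamma_\ps}\le\EDD_\ps\le\frac{(2+o(1))L}{\rho^2\Gamma_\ps}.
\]
\end{lemma}

\subsection{Adaptive design}

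\begin{thm}[Cubic law]\label{thm:ad}
For every connected $G$ and every $M$, as $\gamma\to\infty$,
\[
\EDD_\ad=\frac{24N\tilde\sigma^2}{M(M+1)(M+2)}\cdot\frac{L}{\rho^2}\,(1+o(1)),
\]
where $\tilde\sigma$ depends only on $G$ and $M$, and $\max\{\sigma,M/7\}\le\tilde\sigma\le\sigma+4M$.
\end{thm}

The theorem fixes the leading constant whenever $M=o(\sigma)$. For all $M$ it gives
\begin{equation}\label{eq:Gad}
\frac1{\Gamma_\ad}\asymp\frac NM\Big(1+\frac{\sigma^2}{M^2}\Big).
\end{equation}
The cube appears because the noise enters before the projection. When comparisons along a path are added, the noise at the interior vertices cancels. A shift of unit slope therefore has energy $1/2$ on one edge, and about $M^3/12$ on a path of $M$ edges. The theorem says that no arrangement of edges does better against the worst shift, and that no network prevents this gain.

\subsection{Prescheduled design}

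\begin{thm}[Prescheduled comparisons]\label{thm:ps}
For every connected $G$ and every $M$,
\begin{equation}\label{eq:Gps}
\frac{M}{144N\Lambda_M}\le\Gamma_\ps\le\frac M{2N\Lambda_M}.
\end{equation}
Hence, as $\gamma\to\infty$, the ratio of $\EDD_\ps$ to $N\Lambda_ML/(M\rho^2)$ lies between $1-o(1)$ and $288+o(1)$.
\end{thm}

\subsection{Finite ARL}

The experiments in \cite{CTWX} have $L$ smaller than $M$. A further term matters in that range. Define
\[
\Psi(z)=\frac N{M\rho^2}\big(\sqrt{ML}+L+Lz\big).
\]

\begin{thm}[EDD, finite ARL]\label{thm:finite}
There are absolute constants $c,C,\gamma_0$ such that the following hold for every $G$ and $M$.
\begin{enumerate}
\item[(i)] If $\gamma\ge\max\{\gamma_0,\Psi(\sigma^2/M^2)^2\}$, then $\EDD_\ad\ge c\,\Psi(\sigma^2/M^2)$. Under the same condition, the lower bound $cN\rho^{-2}\sqrt{L/M}$ holds for arbitrary adaptive projections of rank at most $M$.
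\item[(ii)] If $\rho\le1$ and $L\ge(\log R)^2$, then the procedure of Section~\ref{sec:ladder} has ARL at least $\gamma$ and delay at most $C\,\Psi(\Lambda_M)$.
\end{enumerate}
\end{thm}

\section{Bounding relative performance}\label{sec:rel}

\subsection{Relative performance metric}

We measure the gain from adaptation by
\begin{equation}\label{eq:gain}
\mathcal G(G,M)=\limsup_{\gamma\to\infty}\frac{\EDD_\ps}{\EDD_\ad}\asymp\frac{\Lambda_M}{1+\sigma^2/M^2},
\end{equation}
where the second relation follows from Theorems~\ref{thm:ad} and~\ref{thm:ps}. The same quantity bounds the ratio between the two sides of Theorem~\ref{thm:finite}.

\subsection{General networks}

To bound (\ref{eq:gain}) we must turn a Euclidean map into a real one.

\begin{lemma}[From Euclidean space to the line]\label{lem:line}
Let $\nu$ be a probability measure on a set $X\subset\ell_2$ of at most $n$ points, where $n\ge16$. There is a $1$-Lipschitz $\phi:X\to\R$ with
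\[
\Var_\nu\phi\ge c\,\frac{\log\log n}{\log n}\ \E_\nu\|x-\E_\nu x\|^2 .
\]
\end{lemma}

\begin{thm}[Largest gain from adaptation]\label{thm:gain}
For all $1\le M<N$, with the maximum taken over connected graphs on $N$ vertices,
\[
\max_G\mathcal G(G,M)\asymp\frac{\log R}{\log\log R}.
\]
\end{thm}

The example in the proof also shows that the order in Lemma~\ref{lem:line} cannot be improved.

\subsection{Planar networks}

\begin{corollary}\label{cor:planar}
If $G$ is planar, then $\mathcal G(G,M)\le C$. Under the conditions of both parts of Theorem~\ref{thm:finite},
\[
\EDD_\ad\asymp\frac N{\rho^2}\Big(\sqrt{\frac LM}+\frac LM+\frac{L\sigma^2}{M^3}\Big).
\]
The same holds for graphs that exclude a fixed minor, with constants depending on the minor.
\end{corollary}

\subsection{Consequence}

Suppose that $L\le M$ in Corollary~\ref{cor:planar}. The first term is then the optimal order over all projections of rank $M$. Indeed, it is a lower bound by Theorem~\ref{thm:finite}(i), and part (ii) attains it on the complete graph, where $\Lambda_M\le1/2$. Comparisons on a planar network therefore match unrestricted sketches, up to a constant, exactly when
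\begin{equation}\label{eq:Mmin}
M\gtrsim\sigma^{4/5}L^{1/5}.
\end{equation}

These gains require the comparisons to be chosen jointly.

\begin{prop}[Uniform selection]\label{prop:unif}
Let $G$ have maximum degree $\Delta$, and let $M\le|E|/(2\Delta)$. Suppose each $F_t$ is a uniformly random $M$-subset of $E$, drawn independently of the past. Then every stopping rule with ARL at least $\gamma$ has $D\ge(1-o(1))N\sigma^2L/(3M\rho^2)$ as $\gamma\to\infty$.
\end{prop}

For $M\le\sigma$ this exceeds the optimal delay by a factor of order $M^2$.

\section{Examples}\label{sec:ex}

\emph{Path.} Here $\sigma^2=(N^2-1)/12$. For $M=o(N)$, the limit of $\rho^2\EDD_\ad/L$ is asymptotic to $2N^3/[M(M+1)(M+2)]$. Condition (\ref{eq:Mmin}) reads $M\gtrsim N^{4/5}L^{1/5}$. By (\ref{eq:Lam}) and (\ref{eq:Gps}), every connected network has $\Gamma_\ps\ge c(M/N)^3$, so the path is the worst case in order.

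\emph{Square grid.} The Efron--Stein inequality gives $\sigma^2\le(N-1)/6$, with equality for the sum of the two coordinates. For $M=o(\sqrt N)$, the limit of $\rho^2\EDD_\ad/L$ is asymptotic to $4N^2/[M(M+1)(M+2)]$. Condition (\ref{eq:Mmin}) reads $M\gtrsim N^{2/5}L^{1/5}$.

\emph{Hypercube.} On $\{0,1\}^k$ the same argument gives $\sigma^2=\Lambda_1=k/4$. The map $v\mapsto v/\sqrt M$ gives $\Lambda_M\ge k/(4M)$. For $M\le\sqrt k$, the adaptive delay thus falls as $M^{-3}$, while the prescheduled delay falls at most as $M^{-2}$. So the cubic law can fail without adaptation.

\section{Summary and Discussions}\label{sec:sum}

For comparisons along the edges of a network, the guarantee $\Gamma\asymp M/N$ of \cite{CTWX} can be achieved exactly when $M\gtrsim\sigma$. Below that point the optimal delay follows a cubic law with an explicit constant. Scheduling in advance costs a constant factor on planar networks, and a factor of order $\log R/\log\log R$ on the worst network.

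The constants in Theorem~\ref{thm:ps} are not sharp. On general networks, the bounds of Theorem~\ref{thm:finite} can differ by the factor in Theorem~\ref{thm:gain}, and we do not know how large the ARL must be before the full gain from adaptation appears. We have not addressed the cost of computing the designs. The node sums in the power-grid example of \cite{CTWX} form a different family of sketches, whose optimal design remains open.

\appendices
\section{Proofs}

We begin with the reduction from delays to energy fractions.

\begin{proof}[Proof of Lemma~\ref{lem:red}]
\emph{Lower bounds.} Take a procedure with ARL at least $\gamma$ and delay $D$, and an integer $1\le n<\gamma$. There is a $\kappa$ with $\PP^\infty\{T>\kappa\}>0$ and
\begin{equation}\label{eq:quiet}
\PP^\infty\{T\le\kappa+n\mid T>\kappa\}\le n/\gamma .
\end{equation}
Otherwise $\PP^\infty\{T>in\}<(1-n/\gamma)^i$ for all $i\ge1$, and summing gives $\E^\infty T<\gamma$. Under $\PP^\kappa_\mu$ with $\mu\in\Theta$, the same conditional probability is at least $1-D/n$, by Markov's inequality.

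If an event has probabilities $p$ and $q$ under two laws, their Kullback--Leibler divergence is at least $p\log(1/q)-\log2$. Applying this and the chain rule to the observations up to $\min(T,\kappa+n)$ gives
\begin{equation}\label{eq:KL}
\frac12\E^\kappa_\mu\Big\{\sum_{t=\kappa+1}^{\min(T,\kappa+n)}\|P_{F_t}\mu\|^2\ \Big|\ T>\kappa\Big\}\ge\Big(1-\frac Dn\Big)\log\frac\gamma n-\log2 .
\end{equation}

We may assume $D\le L^{3/2}$. For an adaptive design, take $n=\lceil L^2\rceil$ and let $\mu/\rho$ be a minimizer for $\Gamma_\ad$ in (\ref{eq:Gdef}). Then (\ref{eq:KL}) gives $D\Gamma_\ad\rho^2/2\ge(1-o(1))L$.

For a prescheduled design, take $n=\lceil2D\rceil$. Let $\pi$ be the average of the conditional laws of $F_{\kappa+1},\dots,F_{\kappa+n}$ given $T>\kappa$. It does not depend on $\mu$. The left side of (\ref{eq:KL}) is at most $\frac n2\E_\pi\|P_F\mu\|^2$, which is at most $n\Gamma_\ps\rho^2/2$ for some $\mu\in\Theta$. Hence $n\Gamma_\ps\rho^2\ge(1-o(1))L$.

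\emph{Upper bounds.} Use the procedure of Section~\ref{sec:large}, and let $\Gamma$ be $\Gamma_\ad$ or $\Gamma_\ps$. It is positive because $G$ is connected. Under no change the reports are independent standard normal variables. So $\PP^\infty\{T\le t\}\le t/(2\gamma)$ for all $t$, which implies $\E^\infty T\ge\gamma$.

Consider a round after the change, and put $\bar P=j^{-2}\sum_tP_{F_t}\preceq I_N$. Given $\hat u$, the report is normal with variance one and mean $j\|\mu\|\zeta$, where
\[
\zeta=\frac{\hat u\T\bar P\mu}{\|\mu\|(\hat u\T\bar P\hat u)^{1/2}}.
\]
By Cauchy--Schwarz, $|\zeta|\le1$ and $\zeta\ge(\hat u\T\bar P\hat u)^{1/2}-\big\|\hat u-\mu/\|\mu\|\big\|$. As $j\to\infty$ we have $\hat u\T\bar P\hat u\ge\Gamma-o(1)$, and the last norm tends to zero in probability, uniformly over $\Theta$.

Given $\epsilon\in(0,1/2)$, we can therefore fix $j$ so that a round lasts at most $(1+\epsilon)j^2$ steps and, for all $\mu\in\Theta$,
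\[
\E Z\ge(1-\epsilon)j\sqrt\Gamma\|\mu\|,\qquad \Var Z\le1+j^2\|\mu\|^2.
\]
Take $k=\lceil2L'/((1-2\epsilon)^2j^2\Gamma\rho^2)\rceil$. The threshold is then at most $k(1-2\epsilon)j\sqrt\Gamma\rho$. By Chebyshev's inequality, $k$ post-change rounds exceed it with probability $1-o(1)$, uniformly over $\Theta$. Disjoint groups of rounds are independent. Allowing for the round in progress at the change, $D\le(1+k+o(k))(1+\epsilon)j^2$. Let $\gamma\to\infty$ and then $\epsilon\to0$.
\end{proof}

The next lemma shows that patch averages vary slowly.

\begin{lemma}\label{lem:patch}
Let $f:V\to\ell_2$, and suppose $\|\sum_va_vf(v)\|\le s\sqrt m$ for every contrast $a$.
\begin{enumerate}
\item[(a)] If two patches $S,S'$ intersect, then $\|\bar f_S-\bar f_{S'}\|\le4s$.
\item[(b)] If $d(u,v)\le M$, then $\|\tilde f(u)-\tilde f(v)\|\le8s$. Hence $\sd\tilde f\le8s\sqrt{\Lambda_M}$.
\end{enumerate}
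Moreover, some distribution on the contrasts satisfies (\ref{eq:w}).
\end{lemma}

\begin{proof}
Let $S$ be a patch and let $A\subseteq S$ have $|A|\ge m/2$. The vector $\mathbf 1_A/|A|-\mathbf 1_S/m$ has squared norm $1/|A|-1/m\le1/m$. Thus $\|\bar f_A-\bar f_S\|\le s$.

For (a), choose connected sets $A\subseteq S$ and $A'\subseteq S'$ of size $\lceil m/2\rceil$ with a common vertex. Their union is connected and has at most $m$ vertices, so it lies in a patch $S''$. Apply the preceding bound along the chain $S,A,S'',A',S'$.

For (b), extend a shortest path from $u$ to $v$ to a patch. It meets both $S_u$ and $S_v$, so (a) applies twice.

Finally, write $\Var\tilde\mu=\mu\T W\mu$ with $W$ symmetric. Every positive semidefinite matrix $Y$ of trace one is the Gram matrix of some $f$. Part (b), with the least admissible $s$, gives
\[
\max_a\tr\Big[\Big(aa\T-\frac m{64\Lambda_M}W\Big)Y\Big]\ge0 .
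\]
By the minimax theorem, one distribution on the finitely many contrasts makes the expected trace nonnegative for all $Y$. This is (\ref{eq:w}).
\end{proof}

We record two more facts. Suppose $\En_F(f)\le ms^2$ for all $F$. Then $\En_S(f)\le ms^2$ for every patch $S$. By Cauchy--Schwarz and (\ref{eq:cover}),
\begin{equation}\label{eq:local}
\Big\|\sum_va_vf(v)\Big\|\le s\sqrt m\,\|a\|,\qquad\sd(f-\tilde f)\le\sqrt3\,s,
\end{equation}
where $a$ is any zero-sum vector supported on a patch. In particular Lemma~\ref{lem:patch} applies. Next, for real $g$,
\begin{equation}\label{eq:McS}
|g(u)-g(v)|\le d(u,v)+r\ \text{ for all }u,v\quad\Longrightarrow\quad\sd g\le\sigma+r/2 .
\end{equation}
Indeed, McShane's function $h(u)=\min_v\{g(v)+d(u,v)\}$ is $1$-Lipschitz and satisfies $0\le g-h\le r$.

\begin{proof}[Proof of Theorem~\ref{thm:ad}]
Put $b_j=j(j+1)(j+2)/12$ and $b=b_M$. Define $\tilde\sigma^2=b/(N\Gamma_\ad)$. The formula for the delay is then Lemma~\ref{lem:red}, and
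\[
\tilde\sigma=\max\{\sd f:\ f:V\to\R,\ \En_F(f)\le b\text{ for all }F\}.
\]

\emph{Lower bounds.} Let $f$ be $1$-Lipschitz, and let $S$ be a connected set of $j+1$ vertices. Order $S$ so that each initial segment is connected. The distances from the $i$th vertex to its predecessors, in increasing order, are at most $1,2,\dots,i-1$. Hence
\[
\En_S(f)\le\frac1{j+1}\sum_{i=1}^{j+1}\sum_{l=1}^{i-1}l^2=b_j .
\]
A component with $j+1$ vertices uses at least $j$ edges, and $b_j/j$ is increasing. So $\En_F(f)\le b$ for all $F$, which gives $\tilde\sigma\ge\sigma$.

Now let $f$ take the values $\pm1$ as evenly as possible. Then $\Var f\ge1/2$. Also $\En_F(f)\le2M$, since $F$ touches at most $2M$ vertices. Hence $\tilde\sigma^2\ge b/(4M)\ge M^2/49$.

\emph{Upper bound.} Suppose $\En_F(f)\le b$ for all $F$, and put $s=\sqrt{b/m}\le M/2$. We claim that
\begin{equation}\label{eq:coarse}
|\tilde f(u)-\tilde f(v)|\le d(u,v)+10s .
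\end{equation}
For $d(u,v)\le M$ this follows from Lemma~\ref{lem:patch}(b). Otherwise let $v_0,\dots,v_\ell$ be a shortest path from $u$ to $v$. The sets $W_k=\{v_k,\dots,v_{k+M}\}$, $0\le k\le\ell-M$, are patches. Define
\[
p_i=\frac{i(m-i)}{2b}\quad(0\le i\le m),\qquad y_k=\sum_{i=1}^Mp_if(v_{k+i-1})\quad(0\le k\le\ell-M+1).
\]
The weights sum to one, and $p_0=p_m=0$. They are at most $3m/[2(m^2-1)]\le2/m$, and $p_i-p_{i+1}=(i-M/2)/b$. Therefore
\[
y_{k+1}-y_k=\frac1b\sum_{i=0}^M\Big(i-\frac M2\Big)f(v_{k+i}).
\]
The coefficients have zero sum, and $\sum_{i=0}^M(i-M/2)^2=b$. Since $s\sqrt m=\sqrt b$, (\ref{eq:local}) gives $|y_{k+1}-y_k|\le1$.

The coefficients of $y_0-\bar f_{W_0}$ have zero sum and squared norm $\sum_ip_i^2-1/m\le1/m$. So $|y_0-\bar f_{W_0}|\le s$, and Lemma~\ref{lem:patch}(a) gives $|y_0-\tilde f(u)|\le5s$. In the same way $|y_{\ell-M+1}-\tilde f(v)|\le5s$. This proves (\ref{eq:coarse}).

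By (\ref{eq:local}) and (\ref{eq:McS}), $\sd f\le\sigma+(5+\sqrt3)s\le\sigma+4M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ps}]
The inner minimum defining $\Gamma_\ps$ is unchanged if $\mu\mu\T$ is replaced by a positive semidefinite $Y$ with $Y\mathbf 1=0$ and $\tr Y=1$. Such a $Y$ is the Gram matrix of a centered map $f$, and $\tr(P_FY)=\En_F(f)$. The minimax theorem gives
\[
\Gamma_\ps=\min_{f:V\to\ell_2}\ \max_F\ \frac{\En_F(f)}{N\Var f},
\]
with $f$ nonconstant.

Let $f$ attain $\Lambda_M$. Two vertices in one component $S$ of $(V,F)$ are within distance $M$, so $\En_S(f)\le(|S|-1)/2$. Thus $\En_F(f)\le M/2$, which proves the upper bound.

Conversely, for any $f$ write $\max_F\En_F(f)=ms^2$. Lemma~\ref{lem:patch}(b), (\ref{eq:local}) and (\ref{eq:Lam}) give
\[
\sd f\le8s\sqrt{\Lambda_M}+\sqrt3\,s\le12s\sqrt{\Lambda_M}.
\]
This proves the lower bound. The statement about the delay follows from Lemma~\ref{lem:red}.
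\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(i)]
We may assume $D\le\Psi(\sigma^2/M^2)\le\sqrt\gamma$. Put $n=\lceil2D\rceil\le3D$, so that $\log(\gamma/n)\ge L/3$ when $\gamma_0$ is large. Then (\ref{eq:KL}) gives $D\Gamma_\ad\rho^2\ge cL$. By (\ref{eq:Gad}), this accounts for the last two terms of $\Psi$.

For the first term, keep $\kappa$ from (\ref{eq:quiet}) and condition on $T>\kappa$. Draw $\mu$ from the centered Gaussian law on $\mathbf 1^\perp$ with variance $\omega=2\rho^2/(N-1)$ in each direction. The Paley--Zygmund inequality gives $\PP\{\mu\in\Theta\}\ge1/12$. So an alarm occurs by time $\kappa+n$ with probability at least $1/24$ under the mixture. The divergence of the mixture from the null law, up to that time, is therefore at least $cL$.

After $t$ post-change steps the posterior is $\mathcal N(\hat\mu_t,\Sigma_t)$, with $\Sigma_t\preceq\omega I_N$. Let the rows of $Q$ be an orthonormal basis for the next projection. There are at most $M$ of them. The next observation has predictive law $\mathcal N(Q\hat\mu_t,I+Q\Sigma_tQ\T)$. Its divergence from $\mathcal N(0,I)$ is at most $\|\hat\mu_t\|^2/2+M\omega^2/4$.

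The martingale $\hat\mu_t$ starts at zero. Its next increment has conditional covariance $\Sigma_tQ\T(I+Q\Sigma_tQ\T)^{-1}Q\Sigma_t$, whose trace is at most $M\omega^2$. Hence $\E\|\hat\mu_t\|^2\le tM\omega^2$. Summing over $0\le t<n$ bounds the total divergence by $M\omega^2n^2/4$. Thus $n\ge cN\rho^{-2}\sqrt{L/M}$. This argument used only the rank of the projections.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(ii)]
\emph{ARL.} We use the bound $\PP\{\chi^2_k>k+2\sqrt{kx}+2x\}\le e^{-x}$ of \cite{LM}. Under no change, it shows that each attempt raises an alarm with probability at most $1/(2\gamma)$. At most $t$ attempts start by time $t$. So $\PP^\infty\{T\le t\}\le t/(2\gamma)$ and $\E^\infty T\ge\gamma$.

\emph{One of the searches has signal.} Fix $\mu\in\Theta$. Since $\|\mu\|\le\|\mu-\tilde\mu\|+\sqrt N\sd\tilde\mu$, one of these two terms is at least $\|\mu\|/2$. By (\ref{eq:cover}) or (\ref{eq:w}), respectively, one of the searches satisfies
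\begin{equation}\label{eq:beta}
\E\|Q\mu\|^2\ge\beta\|\mu\|^2 .
\end{equation}
We analyze that search on its own clock.

\emph{Passing the stages.} Let $p(\lambda)$ be the probability that $\chi^2_k(\lambda)$ exceeds the median of $\chi^2_k$. Then
\[
\frac12\le p(\lambda)\le\frac12+\frac{C\lambda}{\sqrt k},\qquad 1-p(\lambda)\le\frac{6\sqrt k}\lambda\quad\text{if }\lambda\ge\sqrt k .
\]
For the first pair of bounds, represent $\chi^2_k(\lambda)$ as $\chi^2_{k+2J}$, where $J$ is Poisson with mean $\lambda/2$. The difference $\PP\{\chi^2_{l+2}>x\}-\PP\{\chi^2_l>x\}$ is twice the density of $\chi^2_{l+2}$ at $x$, so it lies in $[0,C/\sqrt l]$. The last bound is Chebyshev's inequality: the mean is $k+\lambda$, the variance is $2k+4\lambda$, and the null median is below $k$.

Given $Q$, put $z=t_0\|Q\mu\|^2/\sqrt k$. Stage $i$ is reached with probability $q_i=\prod_{l<i}p(2^lz\sqrt k)$. Let $i_0\ge0$ be the first index with $2^{i_0}z\ge1$, taking $i_0=\infty$ if $z=0$. Then $2^{-i_0}\asymp\min(1,z)$ and $\sum_{l<i_0}2^lz\le2$. The bounds on $p$ give
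\[
2^{-i_0}\prod_{l\ge0}\max\{\tfrac12,1-6\cdot2^{-l}\}\le q_i\le C2^{-\min(i,i_0)}.
\]
The infinite product is positive, so
\begin{equation}\label{eq:q}
c\min(1,z)\le q_i\le C\big(2^{-i}+\min(1,z)\big).
\end{equation}

\emph{Time to an alarm.} Call $Q$ strong if $\|Q\mu\|^2\ge\beta\rho^2/2$, and put $\bar z=\E\{\min(1,z);\ Q\text{ strong}\}$. We have $\min(1,z)\ge\|Q\mu\|^2/\|\mu\|^2$, and this ratio is below $\beta/2$ when $Q$ is not strong. So (\ref{eq:beta}) gives $\bar z\ge\beta/2$.

Since $\rho\le1$, we have $t_0\le2\sqrt k/\rho^2$. A probe that is not strong therefore has $z\le\beta$, and so $\E\min(1,z)\le3\bar z$. By (\ref{eq:q}) and $t_I\le2B$, an attempt has mean length at most $C(t_0(I+1)+B\bar z)$.

For a strong probe, the last stage has noncentrality at least $32(\sqrt{kL'}+L')$. By Chebyshev's inequality it raises an alarm with probability at least $1/2$. Each attempt therefore raises an alarm with probability at least $c\bar z$.

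The attempt in progress at the change lasts at most $4B$ more steps, whatever the history. Wald's identity and $2^I\le256L'/\beta$ now bound the delay by
\[
C\Big(B+\frac{t_0(I+1)}\beta\Big)\le\frac C{\beta\rho^2}\Big(\sqrt{kL}+L+\sqrt k\log\frac1\beta\Big).
\]
For both searches, (\ref{eq:Lam}) gives $\log(1/\beta)\le C\log R\le C\sqrt L$. Substituting the two choices of $(k,\beta)$ gives $C\Psi(\Lambda_M)$. Alternating the searches at most doubles the delay.
\end{proof}

We turn to the geometric lemma. The plan is to find a scale at which most balls have small Gaussian width. At that scale a random linear functional, after a few points are deleted, changes little between all nearby points.

\begin{proof}[Proof of Lemma~\ref{lem:line}]
Increasing $n$ to a large absolute constant only changes $c$, so assume that $n$ is large. Put $K=\sqrt{\log n/\log\log n}$. Normalize so that $\E_\nu x=0$ and $\E_\nu\|x\|^2=1$. Let $\xi$ be a standard Gaussian vector, and let $B(x,r)$ denote a closed ball.

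\emph{Step 1: a random direction separates many pairs.} If $\Var_\nu\|x\|\ge10^{-3}$, take $\phi(x)=\|x\|$. If the covariance $\Sigma$ of $\nu$ has an eigenvalue of at least $10^{-3}$, take a linear $\phi$. Otherwise draw $x,y$ independently from $\nu$. Then $\E\|x\|\ge0.99$ and $\E\langle x,y\rangle^2=\tr\Sigma^2\le10^{-3}$.

By Chebyshev's inequality, with probability at least $1/2$ both norms are at least $1/2$ and $|\langle x,y\rangle|\le1/8$. The angle $\theta$ between such a pair has $|\cos\theta|\le1/2$. Choose coordinates with $y/\|y\|=(1,0)$ and $x/\|x\|=(\cos\theta,\sin\theta)$, where $\sin\theta>0$. If $2\le\xi_1\le3$ and $\xi_2\le-2$, then $\langle\xi,y\rangle\ge1$ and $\langle\xi,x\rangle\le0$. Hence
\begin{equation}\label{eq:sep}
\PP\{\langle\xi,x\rangle\le0,\ \langle\xi,y\rangle\ge1\}\ge c_0
\end{equation}
for an absolute constant $c_0>0$. Set $\epsilon=c_0/32$.

\emph{Step 2: a scale of slow growth.} Call $y$ heavy if $\nu(y)\ge\epsilon/n$. The other points have total mass at most $\epsilon$. For heavy $y$ and integers $j\ge0$, put
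\[
g_j(y,\tau)=\log\frac{\nu(B(y,4\tau))}{\nu(B(y,2^{-j}\tau))}.
\]
Let $\tau$ range over the powers of two in $[1/K,\epsilon]$. There are at least $c\log\log n$ of them. Telescoping gives $\sum_\tau g_j(y,\tau)\le(j+2)\log(n/\epsilon)$, and hence
\[
\sum_\tau\sum_{j\ge0}2^{-j}g_j(y,\tau)\le6\log(n/\epsilon).
\]
For some $\tau$, the integral of the inner sum over the heavy points is therefore at most $CK^2$. Fix this $\tau$. By Markov's inequality there is a set $X'$ with $\nu(X')\ge1-2\epsilon$ on which $g_j(y,\tau)\le C2^jK^2$ for every $j$.

\emph{Step 3: local widths.} For $x\in X'$ and $0\le r\le\tau$, define
\[
H_r(x)=\max_{y\in X'\cap B(x,r)}\langle\xi,y\rangle,\qquad w_r(x)=\E H_r(x).
\]
The function $w_r(x)$ is nondecreasing in $r$, and $w_0(x)=0$.

Consider points $y\in X'\cap B(x,\tau)$ whose mutual distances exceed $2^{1-j}\tau$. The balls $B(y,2^{-j}\tau)$ are disjoint and lie in $B(x,2\tau)$, which in turn lies in each $B(y,4\tau)$. So there are at most $\exp(C2^jK^2)$ such points. This bounds the covering number of $X'\cap B(x,\tau)$ at radius $2^{1-j}\tau$.

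Dudley's inequality \cite{BLM} bounds $\E\max_{y\in Y}\langle\xi,y\rangle$ by $C\int_0^\infty\sqrt{\log\mathsf N(Y,r)}\,dr$, where $\mathsf N$ is the covering number. It follows that
\[
w_\tau(x)\le C\sum_{j\ge0}2^{-j}\tau\,2^{j/2}K\le C_1\tau K
\]
with an absolute constant $C_1\ge1$.

Put $k=\lceil C_1\tau K/\epsilon\rceil$ and $\delta=\tau/(2k)$. Since $\tau K\ge1$, we have $\delta\ge c/K$. The increments $w_{r+\delta}(x)-w_{r-\delta}(x)$, for $r=\delta,3\delta,\dots,(2k-1)\delta$, sum to $w_\tau(x)$. We can therefore fix one such $r$ with
\[
\int_{X'}(w_{r+\delta}-w_{r-\delta})\,d\nu\le\epsilon .
\]

\emph{Step 4: concentration.} For $t\le\tau$ let $\eta_t(x)=H_t(x)-\langle\xi,x\rangle-w_t(x)$. This is a centered, $t$-Lipschitz function of $\xi$. The Gaussian Poincar\'e inequality \cite{BLM} bounds its variance by $t^2$, so $\E|\eta_t(x)|\le\epsilon$. Define
\[
e(x)=w_{r+\delta}(x)-w_{r-\delta}(x)+|\eta_r(x)|+|\eta_{r+\delta}(x)|.
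\]
Then $\E\int_{X'}e\,d\nu\le3\epsilon$.

Let $x,x'\in X'$ with $\|x-x'\|\le\delta$. Then $B(x,r-\delta)\subseteq B(x',r)\subseteq B(x,r+\delta)$. Hence $H_r(x')\le H_{r+\delta}(x)$ and $w_r(x')\ge w_{r-\delta}(x)$. These give
\begin{equation}\label{eq:near}
\langle\xi,x'-x\rangle\le w_{r+\delta}(x)-w_r(x')+\eta_{r+\delta}(x)-\eta_r(x')\le e(x)+e(x').
\end{equation}

\emph{Step 5: two separated sets.} Let $X''=\{x\in X':e(x)<1/2\}$. By Markov's inequality, $\E\,\nu(X\setminus X'')\le8\epsilon$. Put
\[
A_0=\{x\in X'':\langle\xi,x\rangle\le0\},\qquad A_1=\{x\in X'':\langle\xi,x\rangle\ge1\}.
\]
By (\ref{eq:near}), these sets are more than $\delta$ apart. By (\ref{eq:sep}), $\E\,\nu(A_0)\nu(A_1)\ge c_0-16\epsilon=c_0/2$. Fix $\xi$ for which the product is at least $c_0/2$, and let $\phi$ be the distance to $A_0$. It is $1$-Lipschitz, and $\Var_\nu\phi\ge\nu(A_0)\nu(A_1)\delta^2\ge c/K^2$.
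\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
\emph{Upper bound.} Let $f$ attain $\Lambda_M$. Choose one vertex in each patch of $\mathcal C$, and let $f'(v)$ be the value of $f$ at the vertex chosen in $S_v$. Then $f'$ takes at most $R$ values, and
\[
\|f(v)-f'(v)\|\le1,\qquad\|f'(u)-f'(v)\|\le d(u,v)/M+3 .
\]
Apply Lemma~\ref{lem:line} to the image under $f'$ of the uniform measure on $V$, obtaining $\phi$. By (\ref{eq:McS}), $\sd(M\phi\circ f')\le\sigma+3M/2$. Therefore
\[
\sqrt{\Lambda_M}\le1+\sd f'\le C\sqrt{\frac{\log R}{\log\log R}}\,\Big(1+\frac\sigma M\Big).
\]
Now use (\ref{eq:gain}).

\emph{Lower bound.} Since $\mathcal G\ge1$, we may assume $N/M\ge4$. We use a discretized high-dimensional cube, a standard type of example for concentration of measure. Let $k$ be the largest integer for which $q=\lceil2\sqrt k\rceil$ and $n=q^k$ satisfy $n^2\le N/M$. Then $k\asymp\log R/\log\log R$. Let $H$ be the graph on $\{1,\dots,q\}^k$ that joins points at Euclidean distance at most $q$.

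Cut the segment between two vertices $x,y$ into pieces of length at most $q/2$, and round the cut points to the lattice. Consecutive rounded points are within $q/2+\sqrt k\le q$. Thus $d_H(x,y)\le2\|x-y\|/q+1$.

Let $h$ be $1$-Lipschitz on $H$, and extend it to $[\frac12,q+\frac12]^k$ by rounding. The extension satisfies $|h(x)-h(y)|\le2\|x-y\|/q+2$. As in (\ref{eq:McS}), it is the sum of a $(2/q)$-Lipschitz function and a function with values in $[0,2]$. The Poincar\'e inequality on a cube of side $q$ states that $\Var g\le(q/\pi)^2\E\|\nabla g\|^2$. So $h$ has standard deviation at most $2/\pi+1<2$ under the uniform measure.

Replace each edge of $H$ by a path of $M$ edges, and let $p(v)$ be an original vertex nearest to $v$. Each fiber of $p$ has at most $nM\le\lfloor N/n\rfloor$ vertices. Attach leaves to the original vertices until there are $N$ vertices and every fiber has size $\lfloor N/n\rfloor$ or $\lceil N/n\rceil$. Call this graph $G$. We have $d(v,p(v))\le M$, and the law of $p(v)$ for uniform $v$ is within a factor two of uniform.

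If $h$ is $1$-Lipschitz on $G$, then $h/M$ is $1$-Lipschitz on $H$ and $|h-h\circ p|\le M$. Hence $\sigma\le M+2\sqrt2M<4M$. If $d(u,v)\le M$, then $d_H(p(u),p(v))\le3$. So the map $p/(3q)$ is admissible for $\Lambda_M$, and
\[
\Lambda_M\ge\frac12\cdot\frac{k(q^2-1)}{108q^2}\ge\frac k{288}.
\]
By (\ref{eq:gain}), $\mathcal G(G,M)\ge ck$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:planar}]
We use the following result from \cite[Sec.~4]{BLR}, which builds on \cite{Rab,KPR}. For each $h$ there is $c_h>0$ such that every connected graph with no $K_h$ minor has a $1$-Lipschitz real function $f$ with
\[
\sum_{u,v}(f(u)-f(v))^2\ge c_h\sum_{u,v}d(u,v)^2.
\]
Thus $N^{-2}\sum_{u,v}d(u,v)^2\le2\sigma^2/c_h$, and (\ref{eq:Lam}) gives $\Lambda_M\le1+2\sigma^2/(c_hM^2)$. Apply (\ref{eq:gain}) and Theorem~\ref{thm:finite}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unif}]
Let $f$ be centered and attain $\sigma$. Two vertices in one component of $(V,F)$ are joined by a path in $F$. So $\En_F(f)$ is at most half the sum of the squared lengths of all paths in $F$. There are at most $|E|\Delta^{\ell-1}$ paths of length $\ell$ in $G$, and each lies in $F$ with probability at most $(M/|E|)^\ell$. Hence
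\[
\E\,\En_F(f)\le\frac M2\sum_{\ell\ge1}\ell^22^{1-\ell}=6M.
\]
Take $\mu=\rho f/(\sigma\sqrt N)$ and $n=\lceil L^2\rceil$ in (\ref{eq:KL}), assuming as before that $D\le L^{3/2}$. Since $F_t$ is independent of the event $T\ge t$, the left side is at most $3MD\rho^2/(N\sigma^2)$. The right side is $(1-o(1))L$.
\end{proof}

\end{document}
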